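# A Short Proof of Kieffer's Theorems on Code-Based Identification and Order Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kieffer showed that comparing codeword lengths gives strongly consistent rules for identification and for order estimation over constrained finite-state model classes. Both theorems are proved here, with their original codes and constants, by a short argument. The main point is that the maximum likelihood code of a class wastes a linear number of bits on each ergodic source outside the class. This is deduced from one explicit statistic, which has mean at most one under every model in the class and grows exponentially under the source. Divergence rates, the subadditive ergodic theorem, and integral representations of measures are not used.**

***Index Terms*—Hidden Markov sources, order estimation, maximum likelihood codes, pointwise redundancy.**

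## I. INTRODUCTION

Let $X_1,X_2,\ldots$ be the output of a stationary ergodic source with a finite alphabet and an unknown distribution $\mu$. One way to learn about $\mu$ is to encode the observed symbols with several codes and see which codeword is shortest. Kieffer [8] proved that this method solves two modeling problems for classes of finite-state sources whose transition functions range over an arbitrary closed set. The purpose of this paper is to give a simpler proof. We describe the two problems in turn.

### A. Identification Problems

Here one must decide whether $\mu$ belongs to a given class $M$. Kieffer's rule compares the maximum likelihood code for $M$ with a penalized universal code. The hard part of the analysis is to show that the maximum likelihood code loses when $\mu\notin M$.

In [8], the rate of that code is obtained from the subadditive ergodic theorem and expressed through a divergence rate from $\mu$ to the mixtures over $M$. Conditioning on the infinite past shows that this divergence rate vanishes only if $\mu$ is such a mixture. Asymptotic mean stationarity then shows that an ergodic mixture belongs to $M$.

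We replace all three steps by the function

$$g=1+\epsilon-(\text{distance from the empirical $k$-block distribution to that of }\mu),$$

evaluated on a window of fixed length. For suitable parameters, $g$ has mean at most one under every model in $M$, while $\log g$ has positive mean under $\mu$. Multiplying its values along the sample shows that the maximum likelihood code has linear redundancy.

The closest earlier arguments are the following.

- Ryabko [13] tests membership in a compact class, such as the hidden Markov models with a given number of states, by means of empirical distances and sliding windows. His tests, like those of Nobel [11], are different decision rules, and their consistency does not give that of Kieffer's rule.
- Douc, Moulines, Olsson, and van Handel [4] observed that a likelihood gap can be derived from exponential separation by empirical frequencies, without identifying a divergence rate. Their source is itself hidden Markov, and they combine a large deviation bound at each parameter with submultiplicativity and a Wald-type argument. Here a single statistic serves the whole class, and the source is any ergodic one.

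Multiplying payoffs of mean at most one is the classical betting method; see Kelly [7] and, for compact classes of i.i.d. laws, Ram and Ramdas [12]. Sorting overlapping windows into nonoverlapping families is a device of Hoeffding [6].

### B. Order Estimation Problems

Here $\mu$ lies in one of the classes $M^1\subset M^2\subset\cdots$, and one must find the first class that contains it. Strongly consistent estimators for hidden Markov classes were given by Liu and Narayan [10] and by Gassiat and Boucheron [5], and for unifilar classes by Dębowski [3]. For hidden Markov models, low orders are customarily excluded by means of relative entropy rates, as developed by Leroux [9]. For arbitrary constrained finite-state classes, the only earlier proof known to us is that of [8].

In our proof, the statistic described above excludes the low orders. All the high orders are excluded together by one geometric series, so the truncation of the range of orders in [8] is unnecessary.

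Section II states the theorems. Section III constructs the statistic, Section IV applies it to maximum likelihood codes, and Section V deduces the theorems. Three elementary lemmas, all known, are proved in the Appendix.

## II. STATEMENT OF PRINCIPAL RESULTS

### A. Generic Notations

The alphabet $A$ is finite, with $|A|\ge2$. Logarithms have base two. As in [8], $\lceil z\rceil$ is the least positive integer not below $z$. We use only that $z\le\lceil z\rceil\le z+1$ for $z\ge0$. Ties in an $\arg\min$ go to the smallest index.

We write $x_s^t=(x_s,\ldots,x_t)$ and $x^t=x_1^t$. The coordinate process on $A^\infty$ is $X$. For a probability measure $\nu$ on $A^\infty$, expectation is written $E_\nu$, and $\nu_n$ is the distribution of $X^n$.

### B. Information Sources

An *ergodic source* is a shift-invariant ergodic probability measure $\mu$ on $A^\infty$. Its entropy rate is $H(\mu)=\lim_n n^{-1}E_\mu[-\log\mu_n(X^n)]$. We take two textbook theorems about such a source for granted [14].

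**Fact 1 (Birkhoff):** For every $m$ and every $h:A^m\to\mathbb R$,

$$n^{-1}\sum_{t=0}^{n-m}h(X_{t+1}^{t+m})\to E_\mu h(X^m)\qquad\mu\text{-a.s.}$$

**Fact 2 (Shannon–McMillan–Breiman):** $-n^{-1}\log\mu_n(X^n)\to H(\mu)$ $\mu$-a.s.

### C. Constrained Finite-State Model Classes

Let $I=\{1,\ldots,j\}$. A *$j$-state transition function* $p$ assigns to each $u'\in I$ a probability distribution $p(\cdot,\cdot\mid u')$ on $I\times A$. Let $C$ be a nonempty closed set of such functions. Let $\Theta$ be the compact set of pairs $\theta=(q,p)$, where $q$ is any distribution on $I\times A$ and $p\in C$. Each $\theta$ defines a Markov chain $(U_t,X_t)_{t\ge1}$ by

$$P_\theta(u^n,x^n)=q(u_1,x_1)\prod_{t=2}^n p(u_t,x_t\mid u_{t-1}).\tag{2.1}$$

Let $\mu^\theta$ be the distribution of its second component. The set $M=\{\mu^\theta:\theta\in\Theta\}$ is a *constrained finite-state model class*. Each $\mu_n^\theta(x)$ is a polynomial in $\theta$, and hence continuous. The chains need not be stationary, irreducible, or aperiodic.

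### D. Codes

A *code* $\phi$ maps finite strings over $A$ to binary strings, and is a prefix code on each $A^n$. With $L$ denoting length, Kraft's inequality [2, ch. 5] reads

$$\sum_{x\in A^n}2^{-L[\phi(x)]}\le1.\tag{2.2}$$

Conversely, positive integer lengths that satisfy (2.2) for every $n$ are realized by a code. We call a code $\bar\psi$ *universal* if $n^{-1}L[\bar\psi(X^n)]\to H(\mu)$ $\mu$-a.s. for every ergodic source $\mu$.

### E. Maximum Likelihood Codes

For $x\in A^n$, put

$$\tau_M(x)=\sup_{\nu\in M}\nu_n(x),\qquad S_M(n)=\sum_{x\in A^n}\tau_M(x).$$

A *maximum likelihood code* for $M$ [15], [8] is a code $\phi_M$ with lengths

$$L[\phi_M(x)]=\begin{cases}1+\lceil\log(S_M(n)/\tau_M(x))\rceil,&\tau_M(x)>0,\\[2pt] 1+\lceil2n\log|A|\rceil,&\tau_M(x)=0.\end{cases}$$

Since $S_M(n)\ge1$, in both cases

$$\frac{\tau_M(x)}{4S_M(n)}\le2^{-L[\phi_M(x)]}\le\tau_M(x)+|A|^{-2n}.\tag{2.3}$$

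### F. Code-Based Identification

**Theorem 1 (Kieffer):** Let $M$ be a constrained finite-state model class. Take any $\beta>0$ for which $S_M(n)n^{-\beta}$ is bounded, any $\alpha>\beta+1$, and any universal code $\bar\psi$. Let $\psi$ be a code with

$$L[\psi(x)]=L[\bar\psi(x)]+\lceil\alpha\log n\rceil,\qquad x\in A^n.$$

Then for every ergodic source $\mu$, almost surely,

$$\lim_{n\to\infty}\{L[\psi(X^n)]-L[\phi_M(X^n)]\}=\begin{cases}+\infty,&\mu\in M,\\-\infty,&\mu\notin M.\end{cases}$$

### G. Code-Based Order Estimation

**Theorem 2 (Kieffer):** Let $M^1\subset M^2\subset\cdots$ be constrained finite-state model classes. Take any positive integers $j_i$ such that, for all $i$,

$$j_{i+1}\ge2(j_i+1),\qquad S_{M^i}(n)\le n^{j_i}\quad(n\ge2).\tag{2.4}$$

Let $\phi_i$ be a code with

$$L[\phi_i(x)]=L[\phi_{M^i}(x)]+\lceil j_i\log n\rceil,\qquad x\in A^n.$$

Then for every ergodic source $\mu\in\bigcup_iM^i$,

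$$\arg\min_iL[\phi_i(X^n)]\to\min\{i:\mu\in M^i\}\qquad\mu\text{-a.s.}$$

**Discussion:** The constants $\beta$ and $j_i$ exist because $S_M(n)$ grows at most polynomially (Lemma A.2). On the way to these theorems, [8] also obtains a formula for the limiting rate of $\phi_M$. That formula is not part of either theorem, and we neither use nor reprove it.

## III. A SEPARATING STATISTIC

**Proposition 1:** Let $M$ be a constrained finite-state model class, and let $\mu\notin M$ be an ergodic source. There are functions $G_n:A^n\to(0,2^n]$ and a number $\delta>0$ such that

$$E_\nu G_n(X^n)\le1\qquad\text{for all }\nu\in M,\ n\ge1,\tag{3.1}$$

$$n^{-1}\log G_n(X^n)\to\delta\qquad\mu\text{-a.s.}\tag{3.2}$$

We first treat a single window.

**Lemma 1:** Under the same hypotheses, there are an integer $m$ and a function $g:A^m\to(0,2]$ such that $E_\nu g(X^m)\le1$ for all $\nu\in M$, and $E_\mu\log g(X^m)>0$.

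*Proof:* The compact sets $\{\theta\in\Theta:\mu_k^\theta=\mu_k\}$ decrease with $k$, and their intersection is empty because $\mu\notin M$. Hence one of them is empty. Fix its index $k$. Let $d$ be the total variation distance between distributions on $A^k$, that is, half the $\ell^1$ distance. By compactness,

$$\epsilon=\min_{\theta\in\Theta}d(\mu_k^\theta,\mu_k)\in(0,1].$$

For $m\ge k$ and $y\in A^m$, let $\pi(y)$ be the empirical distribution of the blocks $y_{t+1}^{t+k}$, $0\le t\le m-k$. Define

$$g_m(y)=1+\epsilon-d(\pi(y),\mu_k)\in[\epsilon,2].$$

Let $\nu\in M$. Then $E_\nu\pi(X^m)=\bar\nu_k$, where $\bar\nu$ is the average of the shifts of $\nu$ by $0,\ldots,m-k$ places. Since $\bar\nu\in M$ by Lemma A.1, convexity of $d$ gives

$$E_\nu g_m(X^m)\le1+\epsilon-d(\bar\nu_k,\mu_k)\le1.$$

Under $\mu$, Fact 1 gives $\pi(X^m)\to\mu_k$ a.s. as $m\to\infty$. By bounded convergence,

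$$E_\mu\log g_m(X^m)\to\log(1+\epsilon)>0.$$

Take $g=g_m$ with $m$ large. ∎

*Proof of Proposition 1:* With $m$ and $g$ from Lemma 1, and with empty products equal to one, set

$$G_n(x)=\prod_{t=0}^{n-m}g(x_{t+1}^{t+m})^{1/m}.$$

Then $0<G_n\le2^n$, and Fact 1 gives (3.2) with $\delta=m^{-1}E_\mu\log g(X^m)$.

To prove (3.1), fix $\nu\in M$. The variable $G_n(X^n)$ is the geometric mean of the $m$ products

$$Z_a=\prod_{\substack{0\le t\le n-m\\ t\equiv a\ (\mathrm{mod}\ m)}}g(X_{t+1}^{t+m}),\qquad a=0,\ldots,m-1.$$

Given $X^t$, the distribution of the future belongs to $M$ (Lemma A.1), so

$$E_\nu[g(X_{t+1}^{t+m})\mid X^t]\le1.$$

The windows in $Z_a$ are disjoint. We may therefore remove its factors one at a time, starting from the last, to obtain $E_\nu Z_a\le1$. A geometric mean is at most the arithmetic mean, and (3.1) follows. ∎

## IV. REDUNDANCY OF MAXIMUM LIKELIHOOD CODES

The *pointwise redundancy* of a code $\phi$ on the source $\mu$ is the almost surely finite random variable

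$$\rho_n(\phi)=L[\phi(X^n)]+\log\mu_n(X^n).$$

**Proposition 2:** Let $M$ be a constrained finite-state model class, and let $\mu$ be an ergodic source.

a) If $\mu\in M$, then $\rho_n(\phi_M)\le2+\log S_M(n)$ for all $n$.

b) If $\mu\notin M$, then $\liminf_n n^{-1}\rho_n(\phi_M)>0$ $\mu$-a.s.

*Proof:* Part a) follows from $\mu_n\le\tau_M$ and the left inequality in (2.3).

For b), take $G_n$ and $\delta$ from Proposition 1. By Lemma A.2, $\tau_M$ is bounded on $A^n$ by a sum of at most $K_n$ distributions $\nu_n$ with $\nu\in M$, where $K_n$ is a polynomial in $n$. The right inequality in (2.3), together with (3.1) and $G_n\le2^n$, gives

$$\sum_{x\in A^n}2^{-L[\phi_M(x)]}G_n(x)\le K_n+(2/|A|)^n\le K_n+1.$$

Lemma A.3 therefore applies to

$$w_n(x)=\frac{2^{-L[\phi_M(x)]}G_n(x)}{n^2(K_n+1)}.$$

Almost surely, for all large $n$, we have $w_n(X^n)\le\mu_n(X^n)$, that is,

$$\rho_n(\phi_M)\ge\log G_n(X^n)-\log\{n^2(K_n+1)\}.$$

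By (3.2), the right side is $\delta n+o(n)$. ∎

## V. PROOFS OF PRINCIPAL RESULTS

**Proof of Theorem 1:**

*Case 1: $\mu\in M$.* Put $w_n(x)=4S_M(n)n^{-\alpha}2^{-L[\bar\psi(x)]}$. By (2.2), its sum over $A^n$ is $O(n^{\beta-\alpha})$, which is summable in $n$. Proposition 2a) and Lemma A.3 give

$$2^{L[\phi_M(X^n)]-L[\psi(X^n)]}\le\frac{w_n(X^n)}{\mu_n(X^n)}\to0\qquad\text{a.s.}$$

*Case 2: $\mu\notin M$.* Universality and Fact 2 give $\rho_n(\psi)=o(n)$ a.s. By Proposition 2b),

$$L[\psi(X^n)]-L[\phi_M(X^n)]=\rho_n(\psi)-\rho_n(\phi_M)\to-\infty\qquad\text{a.s.}\qquad∎$$

**Proof of Theorem 2:** Let $r=\min\{i:\mu\in M^i\}$. By Proposition 2a) and (2.4),

$$\rho_n(\phi_r)\le3+2j_r\log n,\qquad n\ge2.\tag{5.1}$$

*Orders below $r$.* If $i<r$, then $\rho_n(\phi_i)\ge\rho_n(\phi_{M^i})$, which almost surely grows at least linearly by Proposition 2b). By (5.1), each of these finitely many codes eventually gives a longer codeword than $\phi_r$.

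*Orders above $r$.* Put $w_1=0$ and, for $n\ge2$,

$$w_n(x)=8n^{2j_r}\sum_{i>r}2^{-L[\phi_i(x)]}.$$

By (2.4), the numbers $j_i-2j_r$ for $i>r$ are distinct integers, each at least two. Hence (2.2) gives

$$\sum_{x\in A^n}w_n(x)\le8\sum_{i>r}n^{2j_r-j_i}\le8\sum_{l\ge2}n^{-l}\le16n^{-2}.$$

By (5.1) and Lemma A.3,

$$\sum_{i>r}2^{L[\phi_r(X^n)]-L[\phi_i(X^n)]}\le\frac{w_n(X^n)}{\mu_n(X^n)}\to0\qquad\text{a.s.}$$

Once this sum is below one, every $\phi_i$ with $i>r$ gives a longer codeword than $\phi_r$. Thus, almost surely, $r$ is the unique minimizer for all large $n$. ∎

## APPENDIX

The first two lemmas condense arguments from the Appendix of [8]. The third is a form of Barron's lemma [1]. The notation is that of Section II-C.

**Lemma A.1:** Let $\nu\in M$. Under $\nu$, the conditional distribution of $(X_{t+1},X_{t+2},\ldots)$, given any value of $X^t$ of positive probability, belongs to $M$. Every average of finitely many shifts of $\nu$ also belongs to $M$.

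*Proof:* Write $\nu=\mu^{(q,p)}$. By the Markov property, $(U_s,X_s)_{s>t}$ is again a chain of the form (2.1) with the same $p$, whether or not we condition on $X^t$. Only the initial distribution changes, and that is unrestricted in $\Theta$. The claim about averages follows because $\mu^{(q,p)}$ is affine in $q$. ∎

**Lemma A.2:** For each $n$ there is a set $\Theta_n\subset\Theta$ with at most $K_n=j|A|\,n^{j^2|A|}$ elements such that

$$\tau_M(x)\le\sum_{\theta\in\Theta_n}\mu_n^\theta(x),\qquad x\in A^n.$$

In particular, $S_M(n)\le K_n$.

*Proof:* Define the *type* of $(u,x)\in I^n\times A^n$ to consist of $(u_1,x_1)$ and the number of occurrences of each triple among $(u_{t-1},u_t,x_t)$, $2\le t\le n$. Each count lies in $\{0,\ldots,n-1\}$, so there are at most $K_n$ types.

By (2.1), the continuous function $\theta\mapsto P_\theta(u,x)$ depends only on the type of $(u,x)$. Form $\Theta_n$ by choosing one maximizer for each type. Then for all $\theta'\in\Theta$ and all $(u,x)$,

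$$P_{\theta'}(u,x)\le\sum_{\theta\in\Theta_n}P_\theta(u,x).$$

Sum over $u$ and take the supremum over $\theta'$. ∎

**Lemma A.3:** Let $w_n:A^n\to[0,\infty)$ satisfy $\sum_n\sum_{x\in A^n}w_n(x)<\infty$. Then for every probability measure $\mu$ on $A^\infty$,

$$w_n(X^n)/\mu_n(X^n)\to0\qquad\mu\text{-a.s.}$$

*Proof:* The denominators are almost surely positive, and the $n$th ratio has expectation at most $\sum_xw_n(x)$. The sum of the ratios thus has finite expectation, so it converges almost surely. ∎
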